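# On exact conditions for stability in combinatorial multicriteria optimization with rank and additive criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when small perturbations of weights create no new Pareto optimal solutions of a multicriteria combinatorial problem. A necessary and sufficient condition is obtained for arbitrary continuous partial criteria. It is made explicit for every mixture of additive criteria and of continuous, strictly increasing functions of a fixed pattern of order statistics. For the latter criteria, on solutions of a fixed size, a condition on pairs of solutions exists exactly when the order statistics used are the largest ones. Otherwise, recognizing stability is coNP-hard when the number of criteria is part of the input.

**Keywords:** stability analysis, Pareto set, order statistics, ordered weighted averaging, computational complexity

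## 1. Introduction

The weights in an applied optimization problem are seldom known exactly, and stability analysis asks how much of the computed answer survives small errors in them. For a multicriteria problem, the answer is the Pareto set. The problem is called stable if sufficiently small perturbations add no solution to this set, and quasistable if they remove none. With finitely many solutions and continuous criteria, these properties can fail only because of ties. The difficulty is to describe which ties can be broken together.

Exact conditions for stability were first found for one type of criterion at a time. For linear criteria, the Pareto and Slater sets must coincide (see Emelichev et al., 2002). Bottleneck criteria were treated by Emelichev and Leonovich (2003) and Emelichev and Kuzmin (2008a), and minimin criteria by Emelichev and Kuzmin (2008b) and Emelichev et al. (2012). Sums of several extreme weights were considered in Emelichev et al. (2004). On the quantitative side, Kuzmin (2015) showed that stability radii are hard to compute for the multicriteria max-cut problem.

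The most general combinatorial result known to us is due to Kuzmin et al. (2017). They give a condition on pairs of solutions that is necessary for stability of α-regular criteria and sufficient for β-regular ones. Of the seven standard types of criteria listed there, they report both properties for three: sums, maxima and $k$-maxima. We show that for $k$-maxima with $k\ge2$ the condition is in fact neither necessary nor sufficient. Thus the case of the $k$-th largest weight, a criterion studied by Gorski and Ruzika (2009), has remained unresolved.

In this paper we remove the regularity assumptions. For arbitrary continuous criteria, Theorem 1 reduces stability to a local question about each criterion separately. Theorem 2, the main result, answers this question in closed form for additive criteria and rank criteria, which are defined in Section 2. This settles all seven standard types in any combination. On solutions of equal size, it also settles all ordered weighted averages with nonnegative coefficients (Yager, 1988). The condition of Kuzmin et al. (2017) is recovered as a special case.

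Our condition is not pairwise, and this is unavoidable. For rank criteria on solutions of a fixed size, Theorem 3 determines exactly when a pairwise condition exists. In all remaining cases no condition on boundedly many solutions exists, and recognition is coNP-hard if the number of criteria may grow. By Theorem 4, two median criteria already give hardness if the solutions may grow. Theorem 5 treats quasistability.

Two ideas are borrowed. Quantifying over one choice per criterion comes from the minimin theorem cited above. The use of external stability in the necessity proof follows Kuzmin et al. (2017).

## 2. Basic definitions and notations

Let $\mathbb N_m=\{1,\dots,m\}$, and let $\mathcal X$ be a family of at least two subsets of $\mathbb N_m$, called *feasible solutions*. Let $A=[a_{ij}]\in\mathbb R^{n\times m}$ have rows $A_i$. The problem $(\mathcal X,f,A)$ consists in minimizing the partial criteria $f_i(x,A_i)$, $i\in\mathbb N_n$, over $\mathcal X$. **Throughout, each $f_i(x,\cdot)$ is defined and continuous near $A_i$.** Put
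$$g_i(x,y,B_i)=f_i(x,B_i)-f_i(y,B_i),\qquad I(x,y)=\{i\in\mathbb N_n:\ g_i(x,y,A_i)=0\}.$$

A solution $y$ *dominates* $x$ at $B$ if $f(y,B)\le f(x,B)$ componentwise and $f(y,B)\ne f(x,B)$. The non-dominated, or *efficient*, solutions form the Pareto set $P^n(f,B)$. Since $\mathcal X$ is finite, every other solution is dominated by an efficient one; this is called *external stability*. The Slater set $Sl^n(f,A)$ consists of the solutions that cannot be strictly improved in all criteria at once. We also write
$$P^n(x,f,A)=\{y\in P^n(f,A):\ f(y,A)\le f(x,A)\}.$$

Let $\Omega(\varepsilon,\cdot)$ denote the open $\varepsilon$-ball in the Chebyshev norm. The problem is *stable* if, for some $\varepsilon>0$, we have $P^n(f,B)\subseteq P^n(f,A)$ for all $B\in\Omega(\varepsilon,A)$. It is *quasistable* if the reverse inclusion holds in the same sense.

For $b\in\mathbb R^m$, let $b_{[q]}(x)$ be the $q$-th largest of the numbers $b_j$, $j\in x$, counted with multiplicity. We call $q$ its *rank*. The standard criteria are
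$$\sum_{j\in x}b_j\ \ (\text{SUM}),\qquad \Big(\sum_{j\in x}b_j^p\Big)^{1/p}\ (p\text{-SUM}),\qquad \Big(\sum_{j\in x}|b_j|^p\Big)^{1/p}\ (p\text{-NORM}),$$
$$b_{[k]}(x)\ \ (k\text{-MAX}),\qquad b_{[|x|-k+1]}(x)\ \ (k\text{-MIN}),$$
together with (MAX) and (MIN), which are the cases $k=1$. Here $p>0$, weights are positive in ($p$-SUM), and $|x|\ge k$ in the last two formulas.

**Definition 1** *A criterion is* additive *if*
$$f_i(x,b)=\psi\Big(\sum_{j\in x}\varphi_j(b_j)\Big),$$
*where the functions $\varphi_j$ are continuous and $\psi$ is continuous and strictly increasing.*

**Definition 2** *A criterion is a* rank criterion *if*
$$f_i(x,b)=\Phi\big(b_{[k(x)+d_1]}(x),\dots,b_{[k(x)+d_r]}(x)\big).$$
*Here $0=d_1<\dots<d_r$ are fixed integers, and $k(x)$ is any integer with $1\le k(x)\le|x|-d_r$. The function $\Phi$ is continuous on nonincreasing vectors and strictly increasing: $\Phi(\xi)<\Phi(\eta)$ whenever $\xi\le\eta$, $\xi\neq\eta$. The ranks $k(x)+d_l$ are called* active *for $x$.*

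All the data in these definitions may depend on $i$. The first three standard criteria are additive, and the other four are rank criteria. The sum of the $k$ largest or the $k$ smallest weights is also a rank criterion. If all solutions have the same size, the set of active ranks can be arbitrary. The class then contains medians, trimmed means and all ordered weighted averages with nonnegative coefficients.

Finally, we recall the condition of Kuzmin et al. (2017). Let $N_i^+(x)$, respectively $N_i^-(x)$, be the set of indices $j$ such that arbitrarily small changes of $a_{ij}$ alone can increase, respectively decrease, $f_i(x,A_i)$. Their condition is
$$\forall x\in Sl^n(f,A)\ \ \exists y\in P^n(x,f,A)\ \ \forall i\in I(x,y)\quad \big(N_i^+(y)\subseteq N_i^+(x)\ \wedge\ N_i^-(x)\subseteq N_i^-(y)\big).\tag{1}$$

Let $N_i(x,b)$ be the union of these two sets, computed at the point $b$. In their terminology, a continuous $f_i$ is *α- and β-regular* for all solutions if the following hold on some ball around $A_i$, for all $x,y\in\mathcal X$:

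- (α.1) $f_i(x,b)$ is nondecreasing in $b_j$, $j\in N_i(x,A_i)$;
- (α.2) $g_i(x,y,b)$ does not depend on $b_j$, $j\in N_i^-(x)\cap N_i^-(y)$;
- (α.3) $N_i(x,b)\subseteq N_i(x,A_i)$;
- (β) $g_i(x,y,b)\ge0$ whenever the two inclusions in (1) hold.

## 3. Stability conditions

Let $T_i(x)=\{y\in\mathcal X:\ g_i(x,y,A_i)=0\}$ be the set of solutions *tied* with $x$ in criterion $i$.

**Definition 3** *A family $\mathcal S_i(x)$ of subsets of $T_i(x)$ is* complete *if:*

(S.1) *for each $S\in\mathcal S_i(x)$ there are points $b$ arbitrarily close to $A_i$ such that $g_i(x,y,b)<0$ for all $y\in T_i(x)\setminus S$;*

(S.2) *for each $b$ sufficiently close to $A_i$ there is $S\in\mathcal S_i(x)$ such that $g_i(x,y,b)\ge0$ for all $y\in S$.*

Informally, a member of the family lists the tied competitors that remain after one of the best ways of perturbing row $i$ in favour of $x$. A complete family always exists: take those sets $\{y\in T_i(x):g_i(x,y,b)\ge0\}$ that occur for $b$ arbitrarily close to $A_i$.

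**Theorem 1** *Let the partial criteria be continuous, and let $\mathcal S_i(x)$ be any complete families. The problem $(\mathcal X,f,A)$ is stable if and only if*
$$\forall x\in Sl^n(f,A)\ \ \forall (S_1,\dots,S_n)\in\prod_{i=1}^n\mathcal S_i(x)\ \ \exists y\in P^n(x,f,A)\ \ \forall i\in I(x,y)\quad (y\in S_i).\tag{2}$$

The theorems and propositions are proved in the Appendix.

Theorem 1 is only a reduction, and it remains to find complete families explicitly. Let $f_i$ be a rank criterion. For a real number $c$, put
$$x_c=\{j\in x:\ a_{ij}=c\},\qquad u_c(x)=|\{j\in x:\ a_{ij}\ge c\}|.$$
The *level* $x_c$ occupies the ranks $u_c(x)-|x_c|+1,\dots,u_c(x)$. The value $c$ is *active* for $x$ if one of these ranks is active. In that case, let $q_c(x)$ be the first active rank of the level, and put
$$\gamma_c(x)=u_c(x)-q_c(x)+1.$$
Clearly, $1\le\gamma_c(x)\le|x_c|$.

**Definition 4** *A* core *of $x$ in criterion $i$ is a subset of $x$ that has exactly $\gamma_c(x)$ elements of $x_c$ for each active value $c$, and no other elements.*

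A set $C$ contains a core of $y$ exactly when $|C\cap y_c|\ge\gamma_c(y)$ for every $c$ active for $y$. This can be checked by counting. We can now state the main result.

**Theorem 2** (a) *For a rank criterion, the sets*
$$S_i(x,C)=\{y\in T_i(x):\ C\text{ contains a core of }y\},$$
*where $C$ runs over the cores of $x$, form a complete family.*

(b) *For an additive criterion, a complete family consists of one set. It contains those $y\in T_i(x)$ for which $a_{ij}$ is a local minimizer of $\varphi_j$ for all $j\in x\setminus y$ and a local maximizer of $\varphi_j$ for all $j\in y\setminus x$.*

*Hence a problem with any mixture of rank and additive criteria is stable if and only if (2) holds for these families.*

The cores do not depend on $\Phi$. This function therefore affects stability only through the order in which it places the feasible solutions at $A$.

For a criterion ($k$-MAX) or ($k$-MIN), put $M_i(x)=\{j\in x:\ a_{ij}=f_i(x,A_i)\}$ and
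$$\gamma_i(x)=\begin{cases}|\{j\in x:\ a_{ij}\ge f_i(x,A_i)\}|-k+1&\text{for }(k\text{-MAX}),\\ k-|\{j\in x:\ a_{ij}<f_i(x,A_i)\}|&\text{for }(k\text{-MIN}).\end{cases}$$

**Corollary 1** *Let $f$ be any combination of the seven standard criteria. The problem is stable if and only if the following holds. For every $x\in Sl^n(f,A)$ and every choice of subsets $C_i\subseteq M_i(x)$ with $|C_i|=\gamma_i(x)$, one for each rank criterion, there is $y\in P^n(x,f,A)$ such that, for all $i\in I(x,y)$:*

- $y=x$, *if $f_i$ is* (SUM) *or* ($p$-SUM);
- $y\subseteq x$, *if $f_i$ is* ($p$-NORM);
- $|C_i\cap M_i(y)|\ge\gamma_i(y)$, *if $f_i$ is one of the other four criteria.*

Indeed, in the first case $\varphi_j$ has no local extrema. In the second it has no local maximum, and a tied $y\subseteq x$ omits only elements of weight zero. In the third case the cores of $x$ are the $\gamma_i(x)$-element subsets of $M_i(x)$.

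For (MAX), the only core is $M_i(x)$, and we obtain the criterion of Emelichev and Kuzmin (2008a). For (MIN), the cores are single elements, and we obtain the criterion of Emelichev and Kuzmin (2008b) and Emelichev et al. (2012).

The perturbations constructed in the proofs of Theorems 1 and 2(a) also give the following fact.

**Corollary 2** *If a problem with rank criteria is not stable, then for every sufficiently small $\delta>0$ a new efficient solution appears after $\delta$ is added to some of the weights.*

The next statement places condition (1) within Theorem 1. It also allows regular criteria to be mixed with those of Theorem 2.

**Proposition 1** *If $f_i$ is α- and β-regular for all solutions, then the single set*
$$\{y\in T_i(x):\ N_i^+(y)\subseteq N_i^+(x),\ N_i^-(x)\subseteq N_i^-(y)\}$$
*forms a complete family. For such criteria, (2) becomes (1).*

In the following examples, both criteria are (2-MAX).

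**Example 1** Let $\mathcal X=\{x,y\}$ with $x=\{1,2,3\}$ and $y=\{4,5,6\}$. Take $A_1=0$ and $A_2=(1,1,1,0,0,0)$. Changing one of three equal numbers does not change their median, so all sets $N_i^\pm$ are empty and (1) holds. Yet the dominated solution $x$ becomes efficient when $a_{14},a_{15},a_{16}$ are increased.

**Example 2** Let $\mathcal X$ consist of $x=\{1,2\}$, $y=\{1,3\}$ and $y'=\{2,3\}$. Take $A_1=(0,0,1)$ and $A_2=(1,1,0)$. Then $f(x,A)=(0,1)$ and $f(y,A)=f(y',A)=(0,0)$. Condition (1) fails, since $N_1^+(x)=\emptyset$, $N_1^+(y)=\{1\}$ and $N_1^+(y')=\{2\}$. However, the cores $\{1\}$ and $\{2\}$ of $x$ in the first criterion are cores of $y$ and $y'$, respectively. Hence the problem is stable.

Adding $k-2$ heavy elements to all solutions gives the same examples for every $k\ge2$. Thus ($k$-MAX) is not α- and β-regular in general, contrary to the remark after Theorem 2 of Kuzmin et al. (2017).

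Further criteria are obtained by taking minima. Let $\rho(z,b)$ be a continuous criterion on a finite family $\mathcal Z$, with complete families $\mathcal S(z)$ at $A_i$. Let
$$f_i(x,b)=\min\{\rho(z,b):\ z\in\mathcal Z(x)\},\qquad \emptyset\ne\mathcal Z(x)\subseteq\mathcal Z,$$
and let $\mathcal Z^*(x)$ be the set of minimizers at $b=A_i$.

**Proposition 2** *The sets $\{y\in T_i(x):\ \mathcal Z^*(y)\cap S\neq\emptyset\}$, where $z\in\mathcal Z^*(x)$ and $S\in\mathcal S(z)$, form a complete family for $f_i$.*

Together with Theorem 2, this covers, for example, the length of a shortest path inside a subgraph $x$. It also covers every criterion built from the weights by the operations max and min, since such a criterion is a minimum of maxima.

## 4. Complexity of stability conditions

We say that stability in a class of problems has a *condition of order $h$* if there is a property $R(x,G)$ with the following two features:

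- it may depend on $f$, $A$, the solution $x$ and the set of solutions $G$, but not on the other feasible solutions;
- a problem of the class is stable if and only if, for every $x\in Sl^n(f,A)\setminus P^n(f,A)$, the property $R(x,G)$ holds for some $G\subseteq P^n(x,f,A)$ with $1\le|G|\le h$.

A pairwise condition such as (1) has order one.

In complexity statements, the input is the list $\mathcal X$ and an integer matrix $A$. Upper bounds assume that criterion values can be compared in polynomial time. The hardness proofs do not use this assumption.

**Theorem 3** *Fix $s\in\mathbb N$, a nonempty set $K\subseteq\mathbb N_s$ and a continuous strictly increasing function $\Phi$. Consider all problems, with arbitrary $n$ and $m$, whose solutions have $s$ elements and whose partial criteria all equal $\Phi\big((b_{[k]}(x))_{k\in K}\big)$.*

(a) *If $K=\{1,\dots,r\}$, then stability has a condition of order one and can be recognized in polynomial time. Namely, let $U_i(x)$ consist of the elements of $x$ whose weight in row $i$ is at least the $r$-th largest weight in $x$. The problem is stable if and only if*
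$$\forall x\in Sl^n(f,A)\ \ \exists y\in P^n(x,f,A)\ \ \forall i\in I(x,y)\quad\big(U_i(y)\subseteq U_i(x)\big).$$

(b) *For every other $K$, stability has no condition of finite order. More precisely, for every $t\ge1$ there is a stable problem with $2t$ criteria, one dominated solution and $\binom{2t}{t}$ efficient solutions that becomes unstable whenever some, but not all, efficient solutions are deleted. Moreover, recognizing stability is coNP-complete, even for weights in $\{1,\dots,5\}$.*

Part (b) applies to (MIN) on two-element solutions. This explains why the known minimin criterion is more complicated than the bottleneck one.

A solution has at most $m^k$ cores in a ($k$-MAX) or ($k$-MIN) criterion. Hence the condition of Corollary 1 can be checked in polynomial time when $n$ and $k$ are fixed. Fixing $n$ alone is not enough.

**Theorem 4** *Recognizing stability is coNP-complete for problems with two criteria, both equal to the median weight, whose solutions have a common odd size that is part of the input. This holds even for weights in $\{0,1,2\}$.*

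## 5. Quasistability conditions

The same complete families describe quasistability, and here pairs of solutions suffice.

**Theorem 5** *Let every partial criterion be a rank criterion or an additive one. The problem is quasistable if and only if all $x,y\in P^n(f,A)$ with $f(x,A)=f(y,A)$ satisfy the following:*

- *in each rank criterion, $x$ and $y$ have the same cores;*
- *in each additive criterion $f_i$, the function $\varphi_j$ is constant near $a_{ij}$ for every $j$ in the symmetric difference of $x$ and $y$.*

Two solutions have the same cores exactly when they have the same active values $c$, with $x_c=y_c$ and $\gamma_c(x)=\gamma_c(y)$. For rank criteria, quasistability can therefore be recognized in polynomial time, including the cases where stability is coNP-complete.

## 6. Conclusion

We obtained an exact stability condition for continuous partial criteria and made it explicit for additive criteria, rank criteria and minima of either kind. The sensitive elements of earlier work are replaced by cores, which also record the effect of changing several weights together. For rank criteria on solutions of a fixed size, a pairwise condition exists precisely when the active ranks form an initial segment.

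We do not give explicit families for all continuous criteria. In particular, Theorem 2 does not cover ordered weighted sums with coefficients of both signs, or criteria in which the distances between active ranks vary with the solution. These cases are left for further study.

## 7. Appendix

PROOF OF THEOREM 1. Choose $\varepsilon>0$ so that, for all $i$, $x$ and $y$, property (S.2) holds on $\Omega(\varepsilon,A_i)$ and every nonzero number $g_i(x,y,A_i)$ keeps its sign there.

*Sufficiency.* Let $B\in\Omega(\varepsilon,A)$ and $x\notin P^n(f,A)$. If $x\notin Sl^n(f,A)$, some solution is strictly better than $x$ in all criteria at $A$, and hence at $B$.

Otherwise, choose $S_i$ for $B_i$ by (S.2), and then choose $y$ by (2). We have $g_i(x,y,B_i)\ge0$ for $i\in I(x,y)$ and $g_i(x,y,B_i)>0$ for the other $i$. Such other indices exist, because $y$ is efficient at $A$ and $x$ is not. In both cases $x\notin P^n(f,B)$.

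*Necessity.* Suppose that (2) fails for $x$ and $(S_1,\dots,S_n)$. Given $0<\varepsilon'\le\varepsilon$, choose each row $B_i\in\Omega(\varepsilon',A_i)$ by (S.1) for $S_i$.

For every $y\in P^n(f,A)$ there is an index $i$ with $g_i(x,y,B_i)<0$. Indeed, if $y\notin P^n(x,f,A)$, such an inequality holds at $A$ and persists. If $y\in P^n(x,f,A)$, then $y\in T_i(x)\setminus S_i$ for some $i$, and (S.1) applies.

By external stability, some $x^*\in P^n(f,B)$ satisfies $f(x^*,B)\le f(x,B)$. By the preceding paragraph, $x^*\notin P^n(f,A)$. As $\varepsilon'$ is arbitrary, the problem is not stable. □

PROOF OF THEOREM 2. We omit the index $i$ and write $a=A_i$.

(a) Choose $\varepsilon>0$ such that $2\varepsilon$ is smaller than every positive difference between entries of $a$. For $b\in\Omega(\varepsilon,a)$, the inequality $a_j>a_{j'}$ implies $b_j>b_{j'}$. Each level $y_c$ therefore occupies the same ranks under $b$ as under $a$. For every rank $q$ of this level,
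$$b_{[q]}(y)\ \text{ is the }(u_c(y)-q+1)\text{-th smallest of the numbers } b_j,\ j\in y_c.\tag{3}$$

*Property* (S.1). Let $C$ be a core of $x$ and $0<\delta<\varepsilon$. Put $b_j=a_j$ for $j\in C$ and $b_j=a_j+\delta$ otherwise. No order statistic of any solution $y$ decreases.

Let $c$ be active for $y$. The order statistics at the active ranks of $y_c$ all remain equal to $c$ if and only if the largest of them, $b_{[q_c(y)]}(y)$, does. By (3), this happens if and only if $|C\cap y_c|\ge\gamma_c(y)$.

Since $\Phi$ is strictly increasing, $f(y,b)=f(y,a)$ if $C$ contains a core of $y$, and $f(y,b)>f(y,a)$ otherwise. In particular, $f(x,b)=f(x,a)$. Thus $g(x,y,b)<0$ for all $y\in T(x)\setminus S(x,C)$.

*Property* (S.2). Let $b\in\Omega(\varepsilon,a)$. For each $c$ active for $x$, let $C_c$ consist of $\gamma_c(x)$ elements of $x_c$ with the smallest values of $b$. The union $C$ of these sets is a core of $x$.

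Let $y\in S(x,C)$, and let $D\subseteq C$ be a core of $y$. If $c$ is active for $y$, then $D_c=D\cap y_c$ is nonempty. Hence
$$c\text{ is active for }x,\qquad D_c\subseteq C_c,\qquad \gamma_c(y)\le\gamma_c(x).\tag{4}$$

For $l\in\mathbb N_r$, put $\xi_l=a_{[k(x)+d_l]}(x)$ and $\eta_l=a_{[k(y)+d_l]}(y)$. Both sequences are nonincreasing. For $c$ active for $x$, let $\lambda(c)$ be the least $l$ with $\xi_l=c$. Define $\mu(c)$ in the same way from $\eta$. Then $q_c(x)=k(x)+d_{\lambda(c)}$ and $q_c(y)=k(y)+d_{\mu(c)}$, so
$$\begin{aligned}\xi_l=c&\iff 0\le d_l-d_{\lambda(c)}<\gamma_c(x),\\ \eta_l=c&\iff 0\le d_l-d_{\mu(c)}<\gamma_c(y).\end{aligned}\tag{5}$$

We first show that $\eta\le\xi$. Suppose not. Take the least $l$ with $\eta_l>\xi_l$, and put $c=\eta_l$. By (4), $\lambda(c)$ is defined. Since $\xi_{\lambda(c)}=c>\xi_l$, we have $\lambda(c)<l$. The minimality of $l$ gives
$$c=\eta_l\le\eta_{\lambda(c)}\le\xi_{\lambda(c)}=c,$$
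and so $\mu(c)\le\lambda(c)$. By (4) and (5),
$$0<d_l-d_{\lambda(c)}\le d_l-d_{\mu(c)}<\gamma_c(y)\le\gamma_c(x).$$
Now (5) yields $\xi_l=c$, a contradiction.

Thus $\eta\le\xi$. Since $y$ is tied with $x$, we also have $\Phi(\eta)=\Phi(\xi)$. Strict monotonicity forces $\eta=\xi$, and consequently $\mu=\lambda$.

Fix $l$, and put $c=\xi_l=\eta_l$ and $t=d_l-d_{\lambda(c)}+1$. By (5), $1\le t\le\gamma_c(y)$. By (3) and the choice of $C_c$,
$$b_{[k(x)+d_l]}(x)=b_{[t]}(C_c).$$
Also by (3), $b_{[k(y)+d_l]}(y)$ is the $(\gamma_c(y)-t+1)$-th smallest value of $b$ on $y_c$. It does not exceed the $(\gamma_c(y)-t+1)$-th smallest value on the subset $D_c$, which is $b_{[t]}(D_c)$. Using $D_c\subseteq C_c$, we get
$$b_{[k(y)+d_l]}(y)\le b_{[t]}(D_c)\le b_{[t]}(C_c)=b_{[k(x)+d_l]}(x).$$
This holds for every $l$, and therefore $f(y,b)\le f(x,b)$.

(b) Put $\Delta_j=\varphi_j(b_j)-\varphi_j(a_j)$. Since $\psi$ is strictly increasing, for $y\in T(x)$ the number $g(x,y,b)$ has the sign of
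$$\sum_{j\in x\setminus y}\Delta_j-\sum_{j\in y\setminus x}\Delta_j.\tag{6}$$
If $y$ belongs to the stated set, then (6) is nonnegative for all $b$ near $a$. This proves (S.2).

For (S.1), choose $b$ arbitrarily close to $a$ as follows. If $j\in x$ and $a_j$ is not a local minimizer of $\varphi_j$, make $\Delta_j<0$. If $j\notin x$ and $a_j$ is not a local maximizer, make $\Delta_j>0$. In all other cases put $b_j=a_j$. Every term of (6), taken with its sign, is then nonpositive. If a tied $y$ is outside the stated set, at least one term is negative. □

PROOF OF PROPOSITION 1. We again omit $i$, and denote the $j$-th unit vector by $E_j$. Property (S.2) follows from (β).

By (α.3), the function $f(y,\cdot)$ is locally constant in each variable outside $N(y,a)$ throughout the ball. Hence it does not depend on these variables there. By (α.1), it is then nondecreasing in all variables. So, for all small $\delta>0$, we have $f(y,a-\delta E_j)<f(y,a)$ if $j\in N^-(y)$, and equality otherwise. The analogous statement holds for $N^+(y)$.

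Let $N^-(x)=\{j_1,\dots,j_q\}$, and let $e$ be the sum of the vectors $E_j$ over $j\notin N(x,a)$. Define
$$b^0=a,\qquad b^t=b^{t-1}-\delta_tE_{j_t}\quad(1\le t\le q),\qquad b^{q+1}=b^q+\delta_{q+1}e.$$
Choose the positive numbers $\delta_t$ successively, as small as desired, so that every negative value $g(x,y,b^{t-1})$ stays negative at $b^t$. Let $y$ be a tied solution outside the stated set.

*Case 1:* $N^-(x)\not\subseteq N^-(y)$. Take the least $t$ with $j_t\notin N^-(y)$. By (α.2),
$$g(x,y,b^t)=g(x,y,a-\delta_tE_{j_t})<0.$$

*Case 2:* $N^-(x)\subseteq N^-(y)$. Then there is $p\in N^+(y)\setminus N^+(x)$, and $g(x,y,a+\delta E_p)<0$ for small $\delta>0$. By (α.2), this excludes $p\in N^-(x)$, so $p\notin N(x,a)$. Adding $\delta_{q+1}e$ to $a$ thus leaves $f(x,\cdot)$ unchanged and strictly increases $f(y,\cdot)$. By (α.2),
$$g(x,y,b^{q+1})=g(x,y,a+\delta_{q+1}e)<0.$$

In both cases $g(x,y,b^{q+1})<0$, which proves (S.1). □

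PROOF OF PROPOSITION 2. By continuity, for $b$ near $A_i$ the minimum defining $f_i(y,b)$ is attained in $\mathcal Z^*(y)$. If $y\in T_i(x)$, all members of $\mathcal Z^*(x)\cup\mathcal Z^*(y)$ are tied with respect to $\rho$.

Given $z\in\mathcal Z^*(x)$ and $S\in\mathcal S(z)$, choose $b$ by (S.1) for $\rho$. If $y\in T_i(x)$ and $\mathcal Z^*(y)\cap S=\emptyset$, then $f_i(y,b)>\rho(z,b)\ge f_i(x,b)$. This proves (S.1).

Given $b$ near $A_i$, choose $z\in\mathcal Z^*(x)$ with $\rho(z,b)=f_i(x,b)$, and then choose $S\in\mathcal S(z)$ by (S.2). If $z'\in\mathcal Z^*(y)\cap S$, then $f_i(y,b)\le\rho(z',b)\le\rho(z,b)=f_i(x,b)$. This proves (S.2). □

PROOF OF THEOREM 3. (a) If a level contains an active rank, its first rank is active. Hence $U_i(x)$ is the only core of $x$, and Theorem 2 gives the stated condition. It can be checked by inspecting all pairs of solutions.

(b) A solution $x$ and one core of $x$ per criterion for which (2) fails form a certificate of instability. The certificate can be verified in polynomial time, so stability is in coNP.

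Since $K$ is not an initial segment, there is $k\ge1$ with $k\notin K$ and $k+1\in K$. Let $\mathcal H$ be a nonempty family of nonempty subsets of $\mathbb N_{n-1}$, none of which contains another. The ground set consists of:

- a set $F^+$ of $k-1$ elements and a set $F^-$ of $s-k-1$ elements;
- two elements $u$ and $v$;
- one element $z_e$ for each $e\in\mathcal H$.

With $F=F^+\cup F^-$, the feasible solutions are
$$x=F\cup\{u,v\},\qquad y(e,w)=F\cup\{w,z_e\},\quad e\in\mathcal H,\ w\in\{u,v\}.$$
In row $i$, the elements of $F^+$ have weight 5, those of $F^-$ have weight 1, and $u,v$ have weight 3. The element $z_e$ has weight 4 if $i\in e$, and weight 2 otherwise.

The sorted weight vectors differ only at ranks $k$ and $k+1$. At these ranks $x$ has $(3,3)$, while $y(e,w)$ has $(4,3)$ if $i\in e$ and $(3,2)$ otherwise. Thus $y(e,w)$ is tied with $x$ for $i\in e$. For $i\notin e$, it takes a smaller value that does not depend on $e$ or $w$.

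Since $n\notin e$, each $y(e,w)$ dominates $x$. Since the members of $\mathcal H$ are incomparable, each $y(e,w)$ is efficient. Since they are nonempty, $x\in Sl^n(f,A)$.

The cores of $x$ in criterion $i$ are the sets $D\cup\{w_i\}$, where $w_i\in\{u,v\}$ and $D$ runs over a family of equally sized subsets of $F$. For $i\in e$, the cores of $y(e,w)$ are the sets $D\cup\{w\}$, with the same sets $D$. So $D\cup\{w_i\}$ contains a core of $y(e,w)$ exactly when $w_i=w$. By Theorem 2, the problem is stable if and only if
$$\text{for every colouring } i\mapsto w_i\in\{u,v\}\text{ there is a feasible } y(e,w)\text{ with } w_i=w\text{ for all } i\in e.\tag{7}$$
The same equivalence holds after some, but not all, of the solutions $y(e,w)$ are deleted.

Without deletions, (7) says that every two-colouring makes some member of $\mathcal H$ monochromatic. Deciding whether a set family admits a two-colouring with no monochromatic member is NP-complete (Set Splitting; Garey and Johnson, 1979, problem SP4). Removing members that contain other members does not affect the answer. Hence recognizing stability is coNP-hard.

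Now take $n=2t$, and let $\mathcal H$ consist of all $t$-element subsets of $\mathbb N_{2t-1}$. Then (7) holds, and there are $2\binom{2t-1}{t}=\binom{2t}{t}$ efficient solutions. Colour one set $e$ with $w$ and the other $t-1$ indices with the other colour. Only $y(e,w)$ satisfies (7) for this colouring, so its deletion destroys stability.

Finally, suppose that a condition of order $h$ exists, and choose $t$ with $\binom{2t}{t}>h$. In the stable problem just constructed, $R(x,G)$ holds for some nonempty proper subset $G$ of the Pareto set. The problem with feasible set $\{x\}\cup G$ then satisfies the condition as well. But it is unstable, a contradiction. □

PROOF OF THEOREM 4. Membership in coNP follows as above. It is NP-complete to decide whether a graph with vertex set $V$ has a vertex cover of size at most $\nu$ (Garey and Johnson, 1979, problem GT1). We may assume that the graph has an edge and that $2\le\nu\le|V|$.

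We may also assume that $|V|=2\nu+1$. If $|V|$ is smaller, add isolated vertices. If it is larger, add disjoint triangles and increase $\nu$ by two for each. Every such triangle lowers $|V|-2\nu$ by one and preserves the answer.

Take new disjoint sets $Z$ and $W$ with $|Z|=\nu$ and $|W|=\nu-1$. The feasible solutions are $x=V$ and $y_e=Z\cup e\cup W$ for all edges $e$. Each has $2\nu+1$ elements, so the median has rank $\nu+1$. The first row equals 2 on $Z$, 1 on $V$ and 0 on $W$. The second row equals 1 on $V$ and 0 elsewhere.

Then $f(x,A)=(1,1)$ and $f(y_e,A)=(1,0)$. In the first criterion, the cores of $x$ are the $(\nu+1)$-element subsets of $V$, and the only core of $y_e$ is $e$. By Theorem 2, the problem is stable if and only if every $(\nu+1)$-element subset of $V$ contains an edge. Passing to complements, this means that there is no vertex cover of size at most $\nu$. □

PROOF OF THEOREM 5. First, the problem is quasistable if and only if every $g_i(x,y,\cdot)$ vanishes near $A_i$ for all efficient $x,y$ with $f(x,A)=f(y,A)$.

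Indeed, if one such function does not vanish near $A_i$, an arbitrarily small change of row $i$ alone makes one of $x,y$ dominate the other. Conversely, suppose that they all vanish, and let $x$ be efficient. A solution with the same criterion vector as $x$ is efficient too, so it stays tied with $x$ in all criteria near $A$. Any other solution is strictly worse than $x$ in some criterion, and remains so near $A$. Hence $x$ stays efficient.

By (S.1) and (S.2), a tied $y$ satisfies $g_i(x,y,\cdot)\ge0$ near $A_i$ if and only if it belongs to every member of $\mathcal S_i(x)$. We apply this to both $(x,y)$ and $(y,x)$, using Theorem 2.

For an additive criterion, we obtain that $a_{ij}$ is both a local minimizer and a local maximizer of $\varphi_j$ for every $j$ in the symmetric difference. This means that $\varphi_j$ is constant near $a_{ij}$.

For a rank criterion, we obtain that every core of either solution contains a core of the other. All cores of one solution have the same size, so this holds exactly when the two families of cores coincide. □
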